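# Sparse Fulfillment Networks from Offline Simulation

Claude

*Autonomous unpublished manuscript*

Limited flexibility is known to work well when links are interchangeable. In order fulfillment they are not: each link has its own shipping cost, and some cannot be used. We determine how many links are needed for arbitrary costs, capacities and permitted links, assuming only that demands are independent and bounded. Any allocation policy on $N$ nodes can be replaced by one that uses $kN$ links and has no greater expected cost. Each region loses at most an $O(\sqrt{\log\log k/\log k})$ fraction of its peak demand. We also show that a loss of $\Omega(1/\sqrt{\log k})$ can be unavoidable. Thus linearly many links always suffice, and the worst-case number per node for accuracy $\epsilon$ is $\exp(\tilde\Theta(1/\epsilon^2))$. A design read directly from offline simulations attains the same rate for the total shortfall. It needs only polynomially many links per node when demand is not concentrated in a few regions.

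*Key words*: Order Fulfillment; Process Flexibility; Shipping Cost; Offline Simulation

## 1. Introduction

Since Jordan and Graves (1995), a guiding principle of operations management has been that a few well-chosen links deliver almost all the benefit of full flexibility. Most of the supporting theory maximizes sales when any supplier may serve any region at the same cost. A well-connected network is then enough. With shipping costs, the links that improve connectivity may be the ones the planner cannot afford.

Cheung et al. (2020, Section 5.2) address this trade-off with their offline-to-online planning method. They minimize shipping cost subject to regional fill-rate targets on the full network, and retain the $M$ links with the largest expected flows. The resulting networks perform well in a case study of Amazon China, but come with no guarantee. Their experiment raises the question we study: **can a network with a constant number of links per node always preserve both the cost and the fill rates of full flexibility, and can simulation find it?**

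Ranking links by flow does not suffice in general.

**Example 1 (Top-$M$ Links).** Take $n$ unit suppliers, $n$ unit demands and equal costs. Every doubly stochastic matrix is an optimal allocation. Choose a set $B$ with $|B|<n/2$, and let $z=\mathbf 1_B-(|B|/n)\mathbf 1$. For small $\delta>0$, the matrix $\mathbf 1\mathbf 1^\top/n+\delta zz^\top$ is optimal. Its $M=|B|^2$ largest entries form the block $B\times B$, which can sell only $\sqrt M$ of the $n$ units. ■

Our **main contributions** are the following.

- We prove that linearly many links suffice for every cost matrix, every capacity profile and all independent demands with bounded coefficients of variation. One network approximately preserves the fill rate of every region, with no increase in cost (Theorem 1 and Corollary 1).
- For bounded demands, we identify the optimal trade-off between links and service, up to a factor $\sqrt{\log\log k}$ (Theorem 2). With interchangeable links, about $\log(1/\epsilon)$ links per node suffice. In general, $\exp(\Omega(1/\epsilon^2))$ can be necessary.
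- We show that sampling links from simulated shipments achieves the same rate for total shortfall. Its degree can be polynomial in $1/\epsilon$ when demand is not concentrated (Theorem 3).

Section 2 reviews related work, and Section 3 states the model and results. Section 4 treats correlated demands, Section 5 gives applications, and Section 6 concludes. The main proofs are in Appendix A.

**Notation.** For a vector $x$ indexed by links, $x[v]=\sum_{e\ni v}x_e$ is its total at node $v$. The letters $C,c$ denote positive absolute constants, and logarithms are natural. We write
$$\Delta(k)=\sqrt{\frac{\log\log k}{\log k}}\quad(k\ge16),\qquad \operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef.$$

## 2. Literature Review

For interchangeable links, sparse designs are well understood. Chou et al. (2011) connected them to graph expansion. Chen et al. (2015) obtained degree $O(\log(1/\epsilon))$ for symmetric systems, and Chen et al. (2019) extended this to heterogeneous systems under conditions on node sizes. Li et al. (2026) established the optimality of random regular designs. These constructions rely on the freedom to place a link anywhere. Xu et al. (2020) adapt chaining designs to shipping distance.

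The closest result is due to Chou et al. (2010). They allow link-dependent profits and obtain a sparse network by sampling according to expected optimal flows. We borrow this idea. Their guarantee assumes that the optimal flow on each link never exceeds a fixed multiple of its mean. This is a condition on the solution, and it can fail badly: a region may be served by whichever of many suppliers happens to be idle. Our main step shows that independence lets us enforce a condition of this kind at a small loss.

In stochastic matching, Behnezhad et al. (2020), Behnezhad and Derakhshan (2020) and Azarmehr et al. (2025) construct near-optimal subgraphs of bounded degree. Their nodes have unit size and their edges fail independently. We use their division into heavy and light edges for Theorem 3(b). With unequal sizes, one large region can affect arbitrarily many small nodes at once, and our lower bound comes from this effect. Its geometry is inspired by the Ruzsa–Szemerédi graphs of Fischer et al. (2002) and Alon et al. (2012). Goel et al. (2012) identified such graphs as the obstacle to sparsifying matchings.

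Our proofs use an entropy inequality in the spirit of Bobkov and Ledoux (1997), an entropy lower bound used by Falik and Samorodnitsky (2007), and the bit-by-bit rounding of Lovász et al. (1986).

## 3. Models and Analysis

### 3.1. Problem Description

We use the fulfillment model of Cheung et al. (2020). There are suppliers $i\in\mathcal I$ with capacities $c_i$, regions $j\in\mathcal J$ with random demands $d_j$, and permitted links $\mathcal G\subseteq\mathcal I\times\mathcal J$. Link $e$ has unit shipping cost $l_e\ge0$. Let $N=|\mathcal I|+|\mathcal J|$.

**Assumption 1.** *The demands are independent, and $0\le d_j\le\bar d_j$ for constants $\bar d_j>0$.*

Write $W=\sum_j\bar d_j$. A *policy* observes $d$ and chooses $x\in\mathbb R_+^{\mathcal G}$ with $x[i]\le c_i$ and $x[j]\le d_j$. It is a policy *on* $H\subseteq\mathcal G$ if it vanishes outside $H$. Randomization adds nothing, since taking the conditional expectation given $d$ preserves feasibility and expected flows.

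Fix any reference policy $x^*$, such as an optimal policy on the full network. Let $X_e=\mathbb Ex^*_e$, and discard links with $X_e=0$. We seek a small network that reproduces the cost $\sum_el_eX_e$ and the deliveries $X[j]$.

### 3.2. Flat Policies

A link is hard to sample if it is rarely used but carries a large flow when it is. The following definition excludes this.

**Definition 1.** A policy $x$ is *$\Lambda$-flat* if $x_e\le\Lambda X_e$ almost surely and $\mathbb Ex_e\le X_e$ for every link $e$.

**Proposition 1.** *Under Assumption 1, for every $\Lambda\ge16$ there is a $\Lambda$-flat policy with*
$$\mathbb Ex[j]\ge X[j]-C\Delta(\Lambda)\bar d_j\qquad\text{for all }j\in\mathcal J.$$

We outline the argument. Penalize flows quadratically with strength $1/\Lambda$, and let $\mathcal P(\Lambda)$ measure the penalty at the optimum. The loss is bounded by $\mathcal P(\Lambda)+\mathcal P(2\Lambda)+\mathcal P(4\Lambda)+\cdots$. A large penalty means that flows concentrate on rare events, which makes them sensitive to individual demands.

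To limit this sensitivity, we let a region's price shift the *quantile* of its demand by at most $\eta$. This costs $O(\eta)$ in service and bounds the total influence of all demands on any price by $1/\eta$. Together with flow conservation, it makes $\mathcal P(\Lambda)$ decay nearly as $1/(\eta\log^2\Lambda)$. The series then converges at a rate independent of $N$.

### 3.3. The Number of Links Needed

**Main Results.** Rounding a flat policy gives our main theorem.

**Theorem 1.** *Under Assumption 1, for every $k\ge16$ there are a network $H\subseteq\mathcal G$ with $|H|\le kN$ and a policy $y$ on $H$ such that*
$$\mathbb E\sum_el_ey_e\le\sum_el_eX_e,\qquad \mathbb Ey[j]\ge X[j]-C\Delta(k)\bar d_j\quad\text{for all }j\in\mathcal J.$$

The slow decay in $k$ is necessary, even if only total sales matter.

**Theorem 2.** *For every $k\ge16$ there is an instance with zero costs and independent demands, each either constant or uniform on $\{0,\bar d_j\}$, with the following property. On every network with at most $kN$ links, the maximum expected sales are at least $cW/\sqrt{\log k}$ below those on $\mathcal G$.*

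If $x^*$ maximizes sales in this instance, some region must therefore lose at least $c\bar d_j/\sqrt{\log k}$.

### 3.4. Designing the Network by Offline Simulation

The following algorithm needs only simulated runs of the reference policy.

> **Algorithm 1** Offline network design.
>
> 1. **Input:** a demand simulator, the policy $x^*$, and a budget $M=kN$.
> 2. **For** $t=1,\dots,M$, simulate an independent scenario and compute its allocation $x^*$. Select at most one link, choosing $e$ with probability $x_e^*/W$.
> 3. **Output:** the set $H$ of selected links.

Define the total shortfall of a policy and the concentration of demand by
$$\mathrm{SF}(y)=\sum_j\big(X[j]-\mathbb E_dy[j]\big)_+,\qquad \kappa=\frac{N\sum_j\bar d_j^{\,2}}{W^2}\ge1.$$
We have $\kappa=O(1)$ when the regions have comparable sizes and $|\mathcal I|=O(|\mathcal J|)$.

**Theorem 3.** *Suppose Assumption 1 holds and $k\ge16$ is an integer. Each output $H$ of Algorithm 1 carries a policy $y^H$ such that $\mathbb E_{H,d}\,y_e^H\le X_e$ for every $e$, and*

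*(a) $\mathbb E_H\,\mathrm{SF}(y^H)\le C\Delta(k)W$.*

*(b) If $0<\epsilon\le1/3$ and $k\ge\kappa\epsilon^{-5}\log(1/\epsilon)$, these policies can be chosen with $\mathbb E_H\,\mathrm{SF}(y^H)\le14\epsilon W$.*

The first inequality controls the expected cost for all nonnegative cost matrices at once.

## 4. Extension: Correlated Demands

Independence cannot be dropped. The connection found by Goel et al. (2012) suggests this, and our construction gives a direct proof.

**Proposition 2.** *For every $k\ge16$ there is an instance with bounded, correlated demands in which every network with at most $kN$ links loses at least $cW$ in expected sales.*

Every finite joint distribution is a mixture of deterministic periods, so the same obstacle arises under unrestricted non-stationarity. If each period instead follows one of $S$ known product distributions, we can apply Theorem 1 to each. The union of the networks has at most $SkN$ links. The policies use only current demand and are therefore non-anticipatory.

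## 5. Applications in Supply Chain Management

### 5.1. Order Fulfillment with Fill-Rate Targets

Let $\mu_j=\mathbb Ed_j>0$. Problem (OFN) of Cheung et al. (2020) minimizes expected shipping cost subject to $\mathbb Ex[j]\ge\beta_j\mu_j$ for every region.

**Corollary 1.** *Suppose the demands are independent, $d_j\le\lambda\mu_j$, and $0<\epsilon\le1/2$. For any policy feasible for (OFN), some network with at most*
$$N\exp\!\big(C(\lambda/\epsilon)^2\log(\lambda/\epsilon)\big)$$
*links attains every fill rate $\beta_j-\epsilon$ at no greater expected cost. For unbounded independent demands with coefficients of variation at most $\sigma$, the same holds with $\lambda=1+\sigma^2/\epsilon$.*

*Proof.* Apply Theorem 1 with $k$ large enough that $C\lambda\Delta(k)\le\epsilon/2$. In the unbounded case, first truncate $d_j$ at $\lambda\mu_j$ and scale down the reference deliveries accordingly. Since $(z-t)_+\le z^2/(4t)$, this loses at most $\mathbb E(d_j-\lambda\mu_j)_+\le\epsilon\mu_j/4$. ■

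### 5.2. Process Flexibility with Link-Dependent Margins

**Corollary 2.** *Let links have arbitrary margins $r_e\in[0,1]$, and let $x^*$ maximize profit on $\mathcal G$. The expected profit lost by Algorithm 1 obeys both bounds of Theorem 3, under the same conditions.*

*Proof.* Since $\mathbb Ey_e^H\le X_e$, we have $\sum_er_e(X_e-\mathbb Ey^H_e)\le\sum_e(X_e-\mathbb Ey^H_e)\le\mathbb E\,\mathrm{SF}(y^H)$. ■

## 6. Concluding Remarks

The principle of limited flexibility survives arbitrary shipping costs and regional service targets. The required degree does not grow with the network, although it can grow exponentially with the desired accuracy. Theorem 3(b) shows that, for total shortfall, exponential growth requires highly concentrated demand.

Two gaps remain. Theorems 1 and 2 differ by $\sqrt{\log\log k}$, and we do not claim that the exponent 5 in Theorem 3(b) is optimal. The constants are worst-case and are too large to prescribe a link budget in practice.

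## References

Alon, N., A. Moitra, B. Sudakov. 2012. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*.

Azarmehr, A., S. Behnezhad, A. Ghafari, R. Rubinfeld. 2025. Stochastic matching via in-n-out local computation algorithms. *STOC*.

Behnezhad, S., M. Derakhshan. 2020. Stochastic weighted matching: $(1-\epsilon)$ approximation. *FOCS*.

Behnezhad, S., M. Derakhshan, M. Hajiaghayi. 2020. Stochastic matching with few queries: $(1-\epsilon)$ approximation. *STOC*.

Bobkov, S., M. Ledoux. 1997. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields* **107**.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Chen, X., T. Ma, J. Zhang, Y. Zhou. 2019. Optimal design of process flexibility for general production systems. *Operations Research* **67**(2).

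Chen, X., J. Zhang, Y. Zhou. 2015. Optimal sparse designs for process flexibility via probabilistic expanders. *Operations Research* **63**(5).

Cheung, W. C., G. Lyu, C.-P. Teo, H. Wang. 2020. Online planning with offline simulation. Working paper.

Chou, M. C., G. A. Chua, C.-P. Teo, H. Zheng. 2010. Design for process flexibility: Efficiency of the long chain and sparse structure. *Operations Research* **58**(1).

Chou, M. C., C.-P. Teo, H. Zheng. 2011. Process flexibility revisited: The graph expander and its applications. *Operations Research* **59**(5).

Erdős, P., L. Lovász. 1975. Problems and results on 3-chromatic hypergraphs and some related questions. *Infinite and Finite Sets*.

Falik, D., A. Samorodnitsky. 2007. Edge-isoperimetric inequalities and influences. *Combinatorics, Probability and Computing* **16**(5).

Fischer, E., E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. 2002. Monotonicity testing over general poset domains. *STOC*.

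Goel, A., M. Kapralov, S. Khanna. 2012. On the communication and streaming complexity of maximum bipartite matching. *SODA*.

Jordan, W. C., S. C. Graves. 1995. Principles on the benefits of manufacturing process flexibility. *Management Science* **41**(4).

Li, W., X. Niu, Y. Wei, J. Xu. 2026. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995.

Lovász, L., J. Spencer, K. Vesztergombi. 1986. Discrepancy of set-systems and matrices. *European Journal of Combinatorics* **7**(2).

Xu, Z., H. Zhang, J. Zhang, R. Zhang. 2020. Online demand fulfillment under limited flexibility. *Management Science* **66**(10).

# Appendix

## A. Proofs

To *trim* a nonnegative flow, scale down the links at each overloaded supplier, and then at each overserved region. The result is feasible, and the flow removed is at most the sum of the original excesses.

### A.1. An Auxiliary Price System

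Write $d_j=Q_j(U_j)$, where the $U_j$ are independent and uniform on $(0,1)$ and $Q_j$ is the quantile function. Extend $Q_j$ by $0$ on the left and by $\bar d_j$ on the right.

The system has parameters $\omega_j\in(0,1]$, $a_e>0$, $\gamma>0$ and $\eta\ge0$. Put $\omega_e=\omega_j$ for $e=(i,j)$, and $W_\omega=\sum_j\omega_j\bar d_j$. If $\eta=0$, let $R_j=Q_j$. Otherwise let $R_j$ be the convolution of $Q_j$ with a smooth probability density supported on $[\eta,2\eta]$. In both cases $R_j$ is nondecreasing, takes values in $[0,\bar d_j]$, and satisfies
$$R_j(t+\eta)\le Q_j(t),\qquad \mathbb E[d_j-R_j(U_j)]\le2\eta\bar d_j. \tag{1}$$

Define $b_i(s)=c_i+\gamma s$ and $b_j(s)=R_j(U_j+\eta s/\omega_j)+\gamma s$, and set
$$\Phi_w(U)=\min_{u\ge0}\Big\{\sum_v\int_0^{u_v}b_v(s)\,ds+\sum_{e=(i,j)}\frac{a_e}2(w_e-u_i-u_j)_+^2\Big\},$$
$$\mathcal D=\min_{0\le w_e\le\omega_e}\Big\{\mathbb E\Phi_w+\sum_e(\omega_e-w_e)X_e\Big\}.$$
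Fix a minimizing $w$, which is deterministic. The inner problem is $\gamma$-strongly convex, so it has a unique solution $u=u(U)$. Put
$$h_e=(w_e-u_i-u_j)_+\le\omega_e,\qquad x_e=a_eh_e.$$

**Lemma 1.**

*(a) We have $x[v]\le b_v(u_v)$, with equality if $u_v>0$. Moreover, $x[i]\le c_i+\gamma$ and $x[j]\le d_j+\gamma$.*

*(b) We have $\mathbb Ex_e\le X_e$.*

*(c) We have $\mathbb E\sum_e\omega_ex_e\ge\mathcal D\ge\sum_e\omega_eX_e-\mathbb E\sum_ex^*_eh_e-2\eta W_\omega$.*

*Proof.* The first assertion is the optimality condition for $u$. If $u_v>0$, then $x[v]>0$, so $u_v<w_e$ for some $e\ni v$. Hence $u_i\le1$ and $u_j\le\omega_j$, and (1) gives the rest of (a).

By the envelope theorem, the outer objective has derivative $\mathbb Ex_e-X_e$ in $w_e$. This is nonpositive if $w_e>0$, while $x_e=0$ if $w_e=0$. This proves (b). It also follows that $\mathbb Ex_e=X_e$ whenever $w_e<\omega_e$. Since
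$$\sum_ew_ex_e=\sum_ea_eh_e^2+\sum_vu_vb_v(u_v)\ge\Phi_w,$$
the first inequality in (c) holds.

For the second, $w_e\le h_e+u_i+u_j$ and the feasibility of $x^*$ give
$$\sum_ew_ex_e^*\le\sum_ex^*_eh_e+\sum_iu_ic_i+\sum_ju_jd_j\le\sum_ex^*_eh_e+\Phi_w+\sum_j\omega_j\big(d_j-R_j(U_j)\big).$$
Take expectations, apply (1), and add $\sum_e(\omega_e-w_e)X_e$. ■

### A.2. Proof of Proposition 1

Write $\partial_n$ for the derivative in $U_n$, where $n\in\mathcal J$.

**Lemma 2.** *For a nonzero Lipschitz function $h\ge0$ on the unit cube,*
$$\mathbb Eh^2\log\frac{\mathbb Eh^2}{(\mathbb Eh)^2}\le\operatorname{Ent}(h^2)\le11\sum_n\mathbb E\min\{(\partial_nh)^2,\;h|\partial_nh|\}.$$

*Proof.* The lower bound is Jensen's inequality for $\log(1/h)$ under the density $h^2/\mathbb Eh^2$.

On a product space, $\operatorname{Ent}(f)\le\sum_n\mathbb E\operatorname{Ent}_n(f)$, where $\operatorname{Ent}_n$ integrates coordinate $n$ only (Boucheron et al. 2013, Chapter 4). It therefore suffices to prove the upper bound in one dimension.

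Let $A=\max h$ and $o=A-\min h$. The function $2y^2\log y-y^2+1$ and its derivative vanish at $y=1$, and its second derivative is at most $4$ on $(0,1]$. Hence
$$\operatorname{Ent}(h^2)\le\mathbb E\big[h^2\log(h^2/A^2)-h^2+A^2\big]\le2\mathbb E(A-h)^2\le2o^2.$$
On $I=\{h\ge A-o/2\}$ we have $h\ge o/2$, so $\min\{h'^2,h|h'|\}\ge o|h'|/2-o^2/16$. Also $\int_I|h'|\ge o/2$. The integral of the minimum is thus at least $3o^2/16$, and $32/3<11$. ■

Now take $\eta>0$. The gradient of the inner objective is Lipschitz in $U$, so strong convexity makes $u$ and $h$ Lipschitz. Define
$$\phi^n_i=\frac{\partial_nu_i}{\omega_n},\qquad\phi^n_j=-\frac{\partial_nu_j}{\omega_n},\qquad\psi_e^n=\max\{\phi_i^n,\phi_j^n\}.$$

**Lemma 3.** *Almost everywhere, $\phi^n_v\ge0$ and $\sum_n\phi^n_v\le1/\eta$. For every $t>0$,*
$$\mathbb E\sum_n\sum_ea_e\frac{(\partial_nh_e)^2}{t+\psi_e^n}\le W_\omega\log\Big(1+\frac1{\eta t}\Big). \tag{2}$$

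*Proof.* Work at an interior point where all $u_v$ and $h_e$ are differentiable. A nonnegative function has zero gradient where it vanishes. Thus $\phi_v^n=0$ if $u_v=0$, and $\partial_nh_e=0$ if $h_e=0$. On the *active* links, those with $h_e>0$, we have $\partial_nh_e=\omega_n(\phi^n_j-\phi^n_i)$.

Put $\rho_i=0$ and $\rho_j=R_j'(U_j+\eta u_j/\omega_j)/\omega_j$. If $u_v>0$, the equation $x[v]=b_v(u_v)$ holds in a neighborhood. Differentiating it gives
$$\sum_{vv'\text{ active}}a_{vv'}(\phi^n_v-\phi^n_{v'})+(\gamma+\eta\rho_v)\phi^n_v=\rho_v\mathbf 1\{v=n\}. \tag{3}$$
At a negative minimum of $\phi^n$ over the nodes, the left side would be negative. Hence $\phi^n\ge0$.

The sum $\sum_n\phi^n$ satisfies (3) with right side $\rho_v$. At a positive maximum, this gives $(\gamma+\eta\rho_v)\sum_n\phi_v^n\le\rho_v$. The sum is therefore at most $1/\eta$ everywhere.

Let $T(z)=\log(1+z/t)$. Multiply (3) by $T(\phi^n_v)$ and sum over $v$. Nodes with $u_v=0$ can be included because $T(0)=0$. Dropping nonnegative terms yields
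$$\sum_{e\text{ active}}a_e(\phi^n_i-\phi^n_j)\big(T(\phi^n_i)-T(\phi^n_j)\big)\le\rho_n(1-\eta\phi^n_n)\,T(1/\eta).$$
Each term on the left is at least $a_e(\phi^n_i-\phi^n_j)^2/(t+\psi_e^n)$. Finally,
$$\omega_n\rho_n(1-\eta\phi^n_n)=\partial_n\big[R_n(U_n+\eta u_n/\omega_n)\big],$$
whose integral over $U_n$ is at most $\bar d_n$. Multiplying the previous inequality by $\omega_n^2$, integrating and summing over $n$ proves (2). ■

**Bounding the penalty.** Set $a_e=\Lambda X_e/\omega_e$, so that $x_e\le\Lambda X_e$. Let $\mathcal P_e=a_e\mathbb Eh_e^2$ and $\mathcal P=\mathcal P(\Lambda)=\sum_e\mathcal P_e$. Lemma 1(b) gives $\mathbb Eh_e\le X_e/a_e$. By Lemma 2, the log-sum inequality and $\sum_e\omega_eX_e\le W_\omega$,
$$\sum_ea_e\operatorname{Ent}(h_e^2)\ge\sum_e\mathcal P_e\log\frac{\Lambda\mathcal P_e}{\omega_eX_e}\ge\mathcal P\log\frac{\Lambda\mathcal P}{W_\omega}. \tag{4}$$

For $z,h,\beta\ge0$ we have
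$$\min\{z^2,hz\}\le\frac{z^2}{1+\beta}+\beta h^2.$$
This is immediate when $z\le h$. When $z>h$, the right side is at least $2hz-h^2\ge hz$.

Apply this inequality with $z=|\partial_nh_e|$ and $\beta=\psi_e^n/t$. Since $\sum_n\psi^n_e\le2/\eta$, Lemma 2, (2) and (4) give
$$\mathcal P\log\frac{\Lambda\mathcal P}{W_\omega}\le11\,tW_\omega\log\Big(1+\frac1{\eta t}\Big)+\frac{22\,\mathcal P}{\eta t}.$$
Let $L=\log\Lambda$ and $t=88/(\eta L)$. The last term equals $\mathcal PL/4$. If $\mathcal P\ge W_\omega/\sqrt\Lambda$, the left side is at least $\mathcal PL/2$. Consequently,
$$\mathcal P(\Lambda)\le W_\omega\Big(\frac1{\sqrt\Lambda}+\frac{4000\log(1+L)}{\eta L^2}\Big). \tag{5}$$

**Summing over scales.** Keep $\omega,\eta,\gamma$ fixed. Using the minimizers for $\Lambda$ in the problem for $2\Lambda$ shows that
$$\mathcal D(2\Lambda)\le\mathcal D(\Lambda)+\mathcal P(\Lambda)/2.$$
Also $\mathbb E\sum_ex_e^*h_e\le W|\mathcal G|/\Lambda$, which tends to zero as $\Lambda\to\infty$. Lemma 1(c) and (5) now give
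$$\sum_e\omega_e(X_e-\mathbb Ex_e)\le2\eta W_\omega+\frac12\sum_{s\ge0}\mathcal P(2^s\Lambda)\le CW_\omega\Big(\eta+\frac1{\sqrt\Lambda}+\frac{\log L}{\eta L}\Big).$$
Choose $\eta=\Delta(\Lambda)$ and $\gamma=\eta W_\omega/N$. Trim $x$, which removes at most $N\gamma$, and take its conditional expectation given $d$. We obtain a $\Lambda$-flat policy with
$$\sum_j\omega_j\big(X[j]-\mathbb Ex[j]\big)\le C\Delta(\Lambda)\sum_j\omega_j\bar d_j. \tag{6}$$

**Serving every region.** The vectors $(\mathbb Ex[j])_j$ of $\Lambda$-flat policies form a bounded convex set. Suppose it missed the open orthant $\{z:z_j>X[j]-2C\Delta(\Lambda)\bar d_j\text{ for all }j\}$. A separating hyperplane would give a nonzero $\omega\ge0$ for which every flat policy has weighted loss at least $2C\Delta(\Lambda)W_\omega$. After a small positive perturbation and rescaling of $\omega$, this contradicts (6). ■

### A.3. Proof of Theorem 1

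We use the local lemma of Erdős and Lovász (1975). If each of finitely many events has probability at most $1/(4D)$ and is mutually independent of all but $D$ others, then with positive probability none occurs.

Let $x$ be a $\Lambda$-flat policy. Put
$$f_e=x_e/X_e,\qquad g_e=(1,f_e)\in\mathbb R\oplus L^2,\qquad m_v=X[v],\qquad m_e=\min\{m_i,m_j\}.$$
Then $\|f_e\|^2\le\Lambda$ and $\|g_e\|^2\le2\Lambda$. Let $D_0$ be the largest power of two not exceeding $k/2$, and suppose that $\delta=50\sqrt\Lambda D_0^{-1/4}\le1$. We construct weights $z_e\in(m_e/D_0)\mathbb Z_+$ such that
$$\sum_el_ez_e\le\sum_el_eX_e,\qquad\Big\|\sum_{e\ni v}(z_e-X_e)g_e\Big\|\le\delta m_v\quad\text{for all }v. \tag{7}$$
These inequalities will hold throughout the construction. The first coordinate of $g_e$ then ensures $z[v]\le2m_v$.

**Rounding.** Start by rounding $X_e$ down to a multiple of $m_e/D$. Choose the power of two $D>D_0$ so large that the error at each $v$ is at most $\delta m_v/10$.

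To pass from $D$ to $D/2$, consider the links whose weights are odd multiples of $m_e/D$. At each node, sort them by decreasing $m_e$ and divide them into consecutive blocks of $D$ links, the last possibly shorter. Let $m_B$ be the largest $m_e$ in block $B$. Each $m_B$ after the first is at most the average over the preceding block. Hence
$$\sum_{B\text{ at }v}m_B\le m_v+z[v]\le3m_v.$$

Give these links independent uniform signs $\chi_e$. In a Hilbert space, $\mathbb E\|\sum\chi_ev_e\|^4\le3(\sum\|v_e\|^2)^2$. Therefore
$$\Pr\Big[\Big\|\sum_{e\in B}\chi_em_eg_e\Big\|>2D^{3/4}m_B\sqrt{2\Lambda}\Big]\le\frac3{16D}.$$
Each block shares links with at most $D$ others, so some signing avoids all these events. Its negative does too. Choose the one for which the update $z_e\leftarrow z_e+\chi_em_e/D$ does not increase cost.

The new weights are nonnegative multiples of $2m_e/D$, and the added error at $v$ is at most $6\sqrt{2\Lambda}D^{-1/4}m_v$. The sum over $D=2D_0,4D_0,\dots$ is below $0.9\,\delta m_v$. This proves (7).

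**The network and its policy.** Let $H=\{e:z_e>0\}$. Charge each link to an endpoint with $m_v=m_e$. Since $z[v]\le2m_v$, each node receives at most $2D_0\le k$ charges. Thus $|H|\le kN$.

Let $y$ be the result of trimming $Y_e=z_ef_e$. Since $\mathbb Ef_e\le1$, the cost bound follows from (7). We also have $\|Y[v]-x[v]\|_{L^2}\le\delta m_v$.

The fraction removed at supplier $i$ is at most $|Y[i]-x[i]|/c_i$. Its $L^2$ norm is at most $\delta$, because $m_i\le c_i$. By Cauchy–Schwarz, region $j$ loses at most $z[j]\sqrt\Lambda\,\delta$ in expectation from this step. Trimming at $j$ removes at most $|Y[j]-x[j]|$. Hence
$$\mathbb Ey[j]\ge\mathbb Ex[j]-(2+2\sqrt\Lambda)\delta m_j\ge\mathbb Ex[j]-300\Lambda k^{-1/4}\bar d_j.$$

Take $\Lambda=k^{1/8}$ and the policy of Proposition 1. The conditions $\Lambda\ge16$ and $\delta\le1$ hold once $k$ exceeds an absolute constant. For smaller $k$, the empty network suffices after enlarging $C$. ■

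### A.4. Proofs of Theorem 2 and Proposition 2

Let $r$ be a large perfect square, $K=1000$ and $q=K\sqrt r$. Define $\alpha(m)=q^{-1/2}\cos(\pi m/2q)$ for integers $|m|<q$, and $\alpha(m)=0$ otherwise. Then
$$\sum_m\alpha(m)^2=1,\qquad\sum_m\alpha(m)\alpha(m+1)=\cos(\pi/2q).$$
A *site* is a vector $a\in\{-q+1,\dots,q-1\}^r$, with weight $p(a)=\prod_n\alpha(a_n)^2$. For every $\xi\in\{\pm1\}^r$,
$$\sum_{a\in\mathbb Z^r}\big(\sqrt{p(a)}-\sqrt{p(a+\xi)}\big)^2=2\big(1-\cos^r(\pi/2q)\big)\le\frac{\pi^2}{4K^2}.$$
A term with $p(a+\xi)<p(a)/4$ exceeds $p(a)/4$. Thus
$$\Pr_{a\sim p}\big[p(a+\xi)<p(a)/4\big]\le\pi^2/K^2. \tag{8}$$

**The instance.** Let $\xi$ be uniform on $\{\pm1\}^r$. There are four kinds of nodes.

- Large region $n\in\{1,\dots,r\}$ has demand $2q$ if $\xi_n=1$, and $0$ otherwise.
- Small region $a$ has constant demand $p(a)\sum_n(q+a_n)$.
- Local supplier $(a,n)$ has capacity $2p(a)(q+a_n)$. It may serve large region $n$ and small region $a$.
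- Flexible supplier $a$ has capacity $p(a)r/16$. It may serve every existing small region $a+\zeta$ with $\zeta\in\{\pm1\}^r$.

Split flexible supplier $a$ into $\lceil p(a)Z\rceil$ equal suppliers, with $Z$ so large that $N\le2Z$. Each has capacity at most $r/(16Z)$. The demands are independent, and $W=3qr$.

The local suppliers of large region $n$ have total capacity exactly $2q$. Use them for that region if $\xi_n=1$, and otherwise for their small regions. Call the resulting sales $V_0(\xi)$. The unmet demand of small region $a$ is $p(a)S(a,\xi)_+$, where
$$S(a,\xi)=\sum_n\xi_n(q+a_n),\qquad S(a+\zeta,\xi)=S(a,\xi)+\langle\zeta,\xi\rangle.$$
Probabilities below refer to independent $a\sim p$ and $\xi$.

**Sales on the full network.** Send the flexible supply at $a$ to region $a+\xi$. Different sites use different regions. All this supply is sold if $S(a,\xi)\ge-3r/4$ and $p(a+\xi)\ge p(a)/4$. By (8), expected sales are at least
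$$\mathbb EV_0+\frac r{16}\Big(\Pr[S\ge-3r/4]-\frac{\pi^2}{K^2}\Big). \tag{9}$$

**Sales on a sparse network.** Let $|H|\le kN$. The following nodes cover all links of $H$:

- the large regions with $\xi_n=-1$ and the local suppliers with $\xi_n=1$;
- the small regions with $S\le0$;
- the remaining local suppliers at sites with $S>0$;
- the flexible suppliers linked in $H$ to a small region with $S>0$.

Sales cannot exceed the total demand and capacity of a cover. The first three groups contribute exactly $V_0(\xi)$.

A flexible supplier at $a$ belongs to the last group only if $S(a,\xi)>-r/2$ or one of its links has $\langle\zeta,\xi\rangle>r/2$. By Hoeffding's inequality, the latter has probability at most $e^{-r/8}$ per link. Since $|H|\le2kZ$, expected sales are at most
$$\mathbb EV_0+\frac r{16}\big(\Pr[S>-r/2]+2ke^{-r/8}\big). \tag{10}$$

**The gap.** The variable $S$ is a sum of $r$ i.i.d. symmetric terms, each bounded by $2q$ and with variance in $[q^2,2q^2]$. Its standard deviation lies in $[Kr,\sqrt2Kr]$. The Berry–Esseen theorem gives
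$$\Pr[-3r/4\le S\le-r/2]\ge0.07/K-O(r^{-1/2}).$$
Also $\pi^2/K^2<0.01/K$. For a suitable $r=O(\log k)$, (9) therefore exceeds (10) by at least $cr$. Since $W=3Kr^{3/2}$, Theorem 2 follows.

For Proposition 2, delete the large regions and local suppliers. Give small region $a$ the demand $p(a)(r/4)\mathbf 1\{S(a,\xi)>0\}$. Bounds (9) and (10) hold with $V_0=0$, while now $W=r/4$. ■

### A.5. Proof of Theorem 3

For a threshold $\theta\in(0,\infty]$, call a link *light* if $X_e\le\theta$ and *heavy* otherwise.

**Lemma 4.** *Let $x$ be a policy with $\mathbb Ex_e\le X_e$ on all links and $x_e\le\Lambda X_e$ on light links. There are policies $y^H$ on $H$ with $\mathbb Ey_e^H\le X_e$ and*
$$\mathbb E\,\mathrm{SF}(y^H)\le\sum_e(X_e-\mathbb Ex_e)+3W\sqrt{\Lambda/k}+We^{-M\theta/W}.$$

*Proof.* Each round independently selects $e$ with probability $X_e/W$. Let $n_e$ count its selections. Set $Y_e=x_en_eW/(MX_e)$ on light links and $Y_e=x_e$ on heavy links. Given $d$, the total $Y[v]$ has mean $x[v]$ and variance at most
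$$\frac WM\sum_{e\ni v,\ e\text{ light}}\frac{x_e^2}{X_e}.$$
The expected variances sum to at most $2\Lambda W^2/M$. By Cauchy–Schwarz,
$$A:=\mathbb E\sum_v|Y[v]-x[v]|\le W\sqrt{2\Lambda/k}.$$

Replacing $x$ by $Y$ adds at most $A$ to the expected shortfall, and trimming adds at most $A$ more. Finally, delete the heavy links that were never selected. Each is missed with probability at most $e^{-M\theta/W}$. ■

Part (a) follows from Proposition 1 with $\Lambda=\sqrt k$ and $\theta=\infty$, again enlarging $C$ for small $k$.

For part (b), use Appendix A.1 with $\eta=0$, all $\omega_j=1$, and
$$\gamma=\frac{\epsilon W}N,\qquad\Lambda=\epsilon^{-3},\qquad\theta=\frac{\epsilon^5W}{\kappa N}.$$
On light links put $a_e=\Lambda X_e$. Since $\mathbb Eh_e\le X_e/a_e$, we can choose $a_e$ on heavy links so large that $\mathbb E\sum_{\rm heavy}x_e^*h_e\le\epsilon W$. We bound the corresponding sum over light links in three steps.

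**Stability of prices.** Suppose $d$ and $d'$ differ only at region $n$, and use primes for the solution at $d'$. Put $\chi_v=\operatorname{sign}(u_v-u'_v)$ and $g_v=b_v(u_v)-x[v]$. Lemma 1(a) implies $\chi_v(g_v-g'_v)\le0$. Because $x_e$ is nonincreasing in both endpoint prices, $(\chi_i+\chi_j)(x_e-x'_e)\le0$. Summing over nodes gives
$$\gamma\|u-u'\|_1\le|d_n-d'_n|\le\bar d_n. \tag{11}$$

**Decoupling the endpoints.** Let $U'$ be an independent copy of $U$. For $e=(i,j)$, define $\hat h_e\ge0$ by
$$\hat h_e^2=\mathbb E\Psi\big(u_i(U),u_j(U')\big),\qquad\Psi(s,t)=(w_e-s-t)_+^2.$$
The mixed differences of $\Psi$ are bounded in absolute value by $2|s-s'||t-t'|$.

In the second argument, replace the coordinates of $U$ by those of $U'$ one at a time. At step $n$, let $t,t'$ be the values of $u_j$ before and after replacement. Let $s=u_i(U)$, and let $s'$ be its value with only $U_n$ replaced. Exchanging $U_n$ and $U'_n$ shows that the change in expectation is
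$$\tfrac12\mathbb E\big[\Psi(s,t')-\Psi(s,t)+\Psi(s',t)-\Psi(s',t')\big]\le\mathbb E|s-s'||t-t'|.$$
By (11), the right sides sum over all pairs $(i,j)$ to at most $(\bar d_n/\gamma)^2$. Light links satisfy $\mathbb Eh_e^2\le\mathbb Eh_e\le1/\Lambda$, so
$$\sum_{\rm light}X_e\hat h_e^2\le\frac W\Lambda+\theta\sum_n\frac{\bar d_n^{\,2}}{\gamma^2}=2\epsilon^3W. \tag{12}$$

**Removing unusually low prices.** Let $F_v$ be the distribution function of $u_v$. Put $\tau_v=F_v(u_v)$ and $\tau_e=\min\{\tau_i,\tau_j\}$. Monotonicity of $\Psi$ gives $\hat h_e^2\ge h_e^2\tau_i\tau_j$, and hence $h_e\le\hat h_e/\tau_e$. We claim that
$$\mathbb E\sum_ex_e^*\mathbf 1\{\tau_e\le s\}\le4Ws\qquad(s>0). \tag{13}$$

This is immediate for $s\ge1/2$. For $s<1/2$, use $\Pr[\tau_v\le s]\le s$. The regions contribute at most $Ws$. A supplier contributes only if $\Pr[u_i>0]>1/2$, in which case Lemma 1 gives $c_i\le2\mathbb Ex[i]\le2X[i]$. The suppliers therefore contribute at most $2Ws$.

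Integrating (13) against $2s^{-3}\,ds$ over $[\epsilon,\infty)$ gives
$$\mathbb E\sum_ex_e^*\max\{\tau_e,\epsilon\}^{-2}\le8W/\epsilon.$$
Use $h_e\le1$ where $\tau_e\le\epsilon$, and Cauchy–Schwarz with (12) elsewhere. Then
$$\mathbb E\sum_{\rm light}x_e^*h_e\le4\epsilon W+\sqrt{2\epsilon^3W\cdot8W/\epsilon}=8\epsilon W.$$

By Lemma 1(c), the expected total of $x$ is within $9\epsilon W$ of $\sum_eX_e$. Trimming removes at most $N\gamma=\epsilon W$ more. The assumption on $k$ gives $\sqrt{\Lambda/k}\le\epsilon$ and $e^{-M\theta/W}\le\epsilon$, so Lemma 4 yields $\mathbb E\,\mathrm{SF}(y^H)\le14\epsilon W$. ■
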